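\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\supp}{support}
\newcommand{\vol}{\mathrm{Vol}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\db}{\bar{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Sharp guarantees for local graph clustering\\ down to the connectivity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A local clustering method is given one node of a cluster and must find the others while reading only a small part of the graph. We study this task in the local random model, in which a cluster $K$ of size $k$ has edge density $p$, its boundary edges are random, and the rest of the graph is arbitrary. \citet{HFM} proved that $\ell_1$-regularized PageRank finds all of $K$, with boundedly many false positives, when $p^2k\gtrsim\log k$. They proved exact recovery for clusters of constant size, under conditions on the seed and on the degrees outside $K$. We give three results. First, full recovery needs only $pk\gtrsim\log k$, and our bound on the false positives is smaller than the earlier one in the dense case. Second, we prove matching lower bounds: the relative volume of false positives is exponential in the diameter of the cluster. Third, a vote among a constant number of $\ell_1$-regularized PageRank vectors, computed on random disjoint sets of nodes, removes all false positives. If $k\le n^{1-\Omega(1)}$ and a constant fraction of the edges at $K$ are internal, however small the constant, the vote returns exactly $K$ as soon as $p(k-1)\ge(1+\eps)\log k$. This holds for any seed and any outside graph, and takes time $\vol(K)^{1+o(1)}$. No estimator succeeds below $(1-\eps)\log k$.
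\end{abstract}

\noindent\textbf{Keywords:} local graph clustering, PageRank, $\ell_1$-regularization, exact recovery, sparse random graphs.

\section{Introduction}

Large networks often contain small communities, and it is wasteful to partition a whole network in order to find one of them. Local graph clustering starts instead from a seed node and explores outward, at a cost governed by the size of the community. Viewed statistically, the community is an unknown parameter. One then asks how weak its internal connections can be before a local method fails, and how many errors the method makes.

\citet{HFM} posed these questions for $\ell_1$-regularized PageRank in the \emph{local random model}, which specifies only the edges that touch the target cluster $K$. Let $\gamma$ be the share of the expected degree of a node of $K$ that comes from edges inside $K$, and let $\beta=(1-\alpha)/(1+\alpha)$, where $\alpha$ is the teleportation parameter. Their main result assumes $p^2k\gtrsim\log k$. It shows that the support of the solution contains $K$, and that the false positives have volume at most about $((\beta\gamma)^{-2}-1)\vol(K)$. The assumption forces internal degrees of order at least $\sqrt{k\log k}$. They asked for a better bound on the false positives and for a lower bound, and they suspected that the factor $\beta^{-2}$ came from the proof.

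In this paper we answer both questions and remove the density assumption. If the internal degree is at least a constant times $\log k$ and the cluster has diameter about $\ell$, then the support contains $K$, and the relative volume of the false positives is at most about
\begin{equation}\label{eq:Phi}
\Phi_\ell=\frac{\beta(1-\gamma)}{1-\beta\gamma}\left(\frac1{(\beta\gamma)^{\ell}}-1\right).
\end{equation}
We show that this is tight, so no tuning of the regularization makes the support exact. We then show that a simple aggregation of supports is exact. The aggregated estimator is still strongly local, needs no condition on the seed or on the outside degrees, and works down to the information-theoretic threshold $pk\sim\log k$.

\subsection{Literature review}

Local clustering algorithms were introduced by \citet{ST}. \citet{ACL} based theirs on approximate personalized PageRank (APPR), and \citet{FRSCM} gave it a variational form. Worst-case recovery guarantees, such as those of \citet{ZLM}, require the target to have small conductance. Much of the recent work on $\ell_1$-regularized PageRank concerns faster solvers; see for example \citet{WY}.

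The closest work to ours is \citet{HFM}. Their model was extended to node attributes by \citet{YF} and to noisy labels by \citet{BFY}, both for flow diffusion. \citet{CZR} study personalized PageRank when the whole graph follows a degree-corrected block model. A recent preprint on $\ell_1$ diffusion (arXiv:2612.29304) proves exact recovery when every node of the cluster is closer to the seed than every other node. With unit edge lengths, this fails once the seed has an outside neighbor.

There is a larger literature on recovery with access to the entire graph, which includes information limits for one hidden community \citep{HWX} and algorithms for planted partitions with small communities \citep{GD,CGV}. There the edges outside the target are also drawn from a known random model.

Several of our tools have precedents. Bounding the solution below by a series of walks inside $K$ is the approach of \citet{HFM}, who use walks of length two. Bounding false positives by the mass that leaks out of $K$ appears in \citet{YF} and \citet{BFY}, and the latter also use the outside neighbors of the seed for a lower bound. Combining the supports of randomized $\ell_1$ problems is the idea behind the Bolasso \citep{Bach} and stability selection \citep{MB}. \citet{CGV} amplify path statistics by computing them on disjoint sets of nodes. A final vote of neighbors is standard for block models \citep{MNS}.

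\subsection{Notation}

The graph $G=(V,E)$ is simple and undirected, with $n$ nodes, adjacency matrix $A$, degree vector $d$ and degree matrix $D$. We write $\Gamma(i)$ for the set of neighbors of $i$, $G[W]$ for the subgraph induced by $W$, and $\vol(W)=\sum_{i\in W}d_i$. Degrees refer to $G$ unless we say otherwise. Subscripts by sets denote submatrices and subvectors, $e_i$ is a standard basis vector, and $\one$ is the all-ones vector. Inequalities between vectors or matrices are entrywise. A path has no repeated nodes, and logarithms are natural.

\section{The variational problem on a subset of nodes}

We recall the optimization problem and allow it to be restricted to a subset of the nodes. The properties in this section are known for the unrestricted problem \citep{ACL,FRSCM,HFM}. Appendix~\ref{app:lemmas} has short proofs of the versions we need.

\subsection{Background}

\begin{definition}[\textbf{$\ell_1$-regularized PageRank}]
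Fix a seed $s\in V$, parameters $\alpha\in(0,1)$ and $\rho>0$, and a set $U$ of nodes of positive degree. Let $Q=\alpha D+\frac{1-\alpha}2(D-A)$. The vector $\xh^U(\rho)$ is the unique minimizer of
\[
\tfrac12x^\top Qx-\alpha x_s+\rho\alpha\|Dx\|_1
\]
among vectors that vanish outside $U$. When $U$ consists of all nodes of positive degree, we write $\xh(\rho)$.
\end{definition}

Throughout, we put
\[
\beta=\frac{1-\alpha}{1+\alpha},\qquad M=D-\beta A=\frac2{1+\alpha}Q,\qquad g(\rho)=(1-\beta)(e_s-\rho d).
\]

\subsection{Basic properties}

\begin{lemma}[\textbf{Optimality}]\label{lem:kkt}
The vector $x=\xh^U(\rho)$ is non-negative, and $(Mx)_i\ge g_i(\rho)$ for $i\in U$, with equality on $\supp(x)$. Moreover, $d^\top x+\rho\vol(\supp(x))\le1$.
\end{lemma}

The next lemma is the usual comparison principle for M-matrices.

\begin{lemma}[\textbf{Comparison}]\label{lem:comp}
\textup{(i)} If $z\ge0$ vanishes outside $U$ and $Mz\ge g(\rho)$ on $U$, then $\xh^U(\rho)\le z$. In particular, $\xh^U(\rho)$ is non-increasing in $\rho$.

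\textup{(ii)} If $z$ vanishes outside a set $W\subseteq U$ and $Mz\le g(\rho)$ on $W$, then $z\le\xh^U(\rho)$.
\end{lemma}

\subsection{Computation by APPR}

APPR on $U$ starts from $x=0$ and maintains the residual $\zeta=e_s-Qx/\alpha$. While some $i\in U$ has $\zeta_i\ge\rho d_i$, it adds $\alpha\zeta_i/d_i$ to $x_i$. In running times we charge one unit for a degree query, a neighbor query, a random draw, and an arithmetic or dictionary operation.

\begin{lemma}[\textbf{APPR}]\label{lem:appr}
APPR on $U$ stops in time $O(1+1/(\alpha\rho))$. Its output $x$ satisfies $\xh^U(\rho)\le x\le\xh^U(\rho')$, where $\rho'=(1-\alpha)\rho/2$.
\end{lemma}

\section{Guarantees under the local random model}

\begin{definition}[\textbf{Local random model}; \citealp{HFM}]\label{def:model}
Let $K\subset V$ have size $k$. Each pair inside $K$ is an edge with probability $p$, and each pair with exactly one end in $K$ is an edge with probability $q$. The outside graph $G[K^c]$ is arbitrary. The edges touching $K$ are independent of each other and of $G[K^c]$.
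\end{definition}

The expected internal and total degrees of a node of $K$, and their ratio, are
\[
a=p(k-1),\qquad \db=a+q(n-k),\qquad \gamma=a/\db .
\]
The seed $s$ always lies in $K$. The false positives are $\FP(\rho)=\supp(\xh(\rho))\setminus K$. The results of this section are proved in Appendix~\ref{app:theorems}.

\subsection{Recovery of sparse clusters with bounded false positives}

For $\delta\in(0,1)$ and an integer $\ell\ge2$, define
\[
\sigma_\ell=\min\{pk,\;p^\ell k^{\ell-1}\},\qquad
\gamma_\delta=\frac{1-\delta}{1+\delta}\,\gamma,\qquad
\rho_\ell(\delta)=\frac{(\beta\gamma_\delta)^\ell}{(1+\delta)(k-1)\db}.
\]
Two nodes of $K$ are joined, on average, by about $p^\ell k^{\ell-1}$ paths of length $\ell$ inside $K$.

\begin{theorem}[\textbf{Full recovery}]\label{thm:full}
Suppose that $2\le\ell\le\log k$ and $\sigma_\ell\ge1000\,\delta^{-2}\log k$. There is an event of probability at least $1-\exp(-\delta^2\sigma_\ell/200)$, determined by the edges touching $K$, on which
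\[
K\subseteq\supp(\xh(\rho))
\]
for every seed in $K$, every $\alpha\in(0,1)$, every $\rho\le\rho_\ell(\delta)$, and every outside graph.
\end{theorem}

\begin{theorem}[\textbf{Upper bound on false positives}]\label{thm:fp}
On the event of Theorem~\ref{thm:full}, every $\rho\le\rho_\ell(\delta)$ satisfies
\begin{equation}\label{eq:fp1}
\vol(\FP(\rho))\le\frac{\beta(1-\gamma_\delta)}{1-\beta\gamma_\delta}\left(\frac1\rho-\vol(K)\right),
\end{equation}
and every $\rho\ge\rho_\ell(\delta)$ satisfies
\begin{equation}\label{eq:fp2}
\vol(\FP(\rho))\le\vol(K)\,\frac{\beta(1-\gamma_\delta)}{1-\beta\gamma_\delta}\left[\frac{1+\delta}{1-\delta}\cdot\frac1{(\beta\gamma_\delta)^\ell}-1\right].
\end{equation}
\end{theorem}

Whenever $pk\ge1000\,\delta^{-2}\log k$, the hypotheses hold with $\ell=\lceil\log k/\log(pk)\rceil+1$, and possibly with a smaller $\ell$. By Lemma~\ref{lem:appr}, APPR with parameter $\rho_\ell(\delta)$ also finds all of $K$, and its false positives obey \eqref{eq:fp1} with $\rho=(1-\alpha)\rho_\ell(\delta)/2$.

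\subsection{Matching lower bounds}

Fix $\alpha$ and $\gamma$. If $\sigma_\ell/(\ell^2\log k)\to\infty$, we may take $\delta=o(1/\ell)$. Then $\rho_\ell(\delta)\sim(\beta\gamma)^\ell/(k\db)$, and the right side of \eqref{eq:fp2} is $(1+o(1))\Phi_\ell\vol(K)$, with $\Phi_\ell$ as in \eqref{eq:Phi}. Both quantities are optimal when $\ell$ is the diameter of the cluster, in the following sense.

\begin{theorem}[\textbf{Lower bound on false positives}]\label{thm:lower}
Fix $\alpha,\gamma\in(0,1)$, $\eps\in(0,1/2)$ and a seed $s\in K$. Let $k\to\infty$ with $n\ge k^5$, and let $\ell=\ell(k)\ge2$ satisfy
\[
(pk)^{\ell-1}=o(k),\qquad \sigma_\ell/(\ell^2\log k)\to\infty .
\]
\begin{enumerate}
\item[(a)] There is a deterministic regular outside graph for which the following holds with probability $1-o(1)$. Every $\rho$ with $K\subseteq\supp(\xh(\rho))$ satisfies
\[
\rho<(1+\eps)\frac{(\beta\gamma)^\ell}{k\db}
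\qquad\text{and}\qquad
\vol(\FP(\rho))\ge(1-2\eps)\frac{\beta(1-\gamma)}{(\beta\gamma)^\ell}\vol(K).
\]
\item[(b)] If $\ell$ is constant and the outside graph may depend on the edges touching $K$, the same holds with the stronger bound $\vol(\FP(\rho))\ge(1-2\eps)\Phi_\ell\vol(K)$.
\end{enumerate}
\end{theorem}

Part (a) stays within Definition~\ref{def:model}. It identifies the critical value of $\rho$ to first order, and it matches $\Phi_\ell$ up to a factor of at most $\min\{\ell,(1-\beta\gamma)^{-1}\}$. Theorem~\ref{thm:fp} holds for all outside graphs simultaneously, and part (b) shows that $\Phi_\ell$ is the best constant in such a statement. For example, both parts apply when $pk=k^{\omega}$ with $1/\ell<\omega<1/(\ell-1)$.

\subsection{Exact recovery at the connectivity threshold}

The false positives above depend on where the random boundary edges happen to land. Diffusions that use different boundary edges should therefore make different mistakes, while agreeing on $K$. This suggests the following estimator.

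\begin{definition}[\textbf{Voted PageRank}]\label{def:vote}
The parameters are $\alpha$, $\rho$, thresholds $\tau,\eta>0$, and integers $r\le m$.
\begin{enumerate}
\item Give each node other than $s$ an independent uniform color in $\{1,\dots,m\}$. Let $V_c$ consist of $s$ and the nodes of color $c$, and let $U_c=\{u\in V_c:d_u\ge\tau\}$.
\item For each $c$, let $T_c$ be the support of $\xh^{U_c}(\rho)$, or of the output of APPR on $U_c$, with $s$ removed.
\item Color $c$ \emph{votes} for a node $j$ if $d_j\ge\tau$ and $|\Gamma(j)\cap T_c|\ge\eta d_j$. The output $\widehat K$ consists of $s$ and all nodes with at least $r$ votes.
\end{enumerate}
\end{definition}

A color is drawn only when its node is first seen, and the votes are counted by scanning the edges at $T_c$. Each node of $T_c$ has already had its edges scanned by APPR, so the total time with APPR is $O(m+m/(\alpha\rho))$.

Given $\eps\in(0,1)$, fix $\kappa\in(0,1)$ with $\kappa\log(e/\kappa)\le\eps/8$, and set
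\begin{gather*}
r=\lceil4/\eps\rceil,\qquad m=\lceil8r/\eps\rceil,\qquad
\ell=\left\lceil\frac{(1+\eps)\log k}{\log a}\right\rceil,\\
\rho_0=\frac{\alpha}{4k\db}\left(\frac{\beta\gamma}{8m}\right)^{\ell},\qquad
\tau_0=\kappa\db,\qquad \eta_0=\frac{\kappa\gamma}{8m}.
\end{gather*}

\begin{theorem}[\textbf{Exact recovery}]\label{thm:exact}
For all $\eps,\alpha\in(0,1)$ there are $k_0$ and $c_0>0$ such that the following holds. Suppose that $k\ge k_0$,
\begin{equation}\label{eq:cond}
p(k-1)\ge(1+\eps)\log k
\qquad\text{and}\qquad
q/p\le\gamma^\ell n^{-\eps}.
\end{equation}
Let each of $\rho/\rho_0$, $\tau/\tau_0$ and $\eta/\eta_0$ lie in $[n^{-\eps/16},1]$. Then, for every seed $s\in K$ and every outside graph in Definition~\ref{def:model},
\[
\PP\{\widehat K=K\}\ge1-k^{-c_0}.
\]
With APPR and $\rho=\rho_0$, the running time is $O_{\eps,\alpha}\big(k\db\,(8m/(\beta\gamma))^\ell\big)$.
\end{theorem}

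The second condition in \eqref{eq:cond} asks that the cluster be small relative to the graph. Since $q/p=(1-\gamma)(k-1)/(\gamma(n-k))$, it holds whenever
\[
n^{1-\eps}\ge2k\,\gamma^{-\ell-1}.
\]
Thus $\gamma$ may tend to zero, even polynomially in $k$, if $n$ is large enough. Suppose in particular that $\gamma$ is constant, or more generally that $\gamma=a^{-o(1)}$. Then $(8m/(\beta\gamma))^{\ell+1}=k^{o(1)}$, so $k\le n^{1-2\eps}$ is enough for large $k$. The running time is then $k^{o(1)}$ times the expected volume $k\db$ of the cluster. It is $O(k\db)$ if $\gamma$ is constant and $a\ge k^{\Omega(1)}$.

The first condition in \eqref{eq:cond} is sharp, because of isolated nodes. This obstruction is standard \citep[cf.][]{HWX}, and we include it for completeness.

\begin{proposition}[\textbf{Impossibility below the threshold}]\label{prop:imp}
Let $0<q\le p$, let $K$ be a uniformly random $k$-set containing $s$, and let the outside graph be Erd\H{o}s--R\'enyi with density $q$. If $k\to\infty$, $n-k\to\infty$ and $p(k-1)\le(1-\eps)\log k$, then every estimator equals $K$ with probability $o(1)$.
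\end{proposition}

\subsection{Comparison with earlier results}

For $\ell=2$ we have $\sigma_2=p^2k$, and $\rho_2(\delta)$ is exactly the parameter of \citet{HFM}. Their full recovery theorem is therefore the case $\ell=2$ of Theorem~\ref{thm:full}, up to numerical constants. Larger $\ell$ lowers the required internal degree from order $\sqrt{k\log k}$ to order $\log k$.

Their bound on $\vol(\FP)/\vol(K)$ is the square bracket in \eqref{eq:fp2} with $\ell=2$. We gain the factor in front of it, which is less than one. As $\delta\to0$, the two bounds are
\[
\frac1{\beta^2\gamma^2}-1\qquad\text{and}\qquad\Phi_2=\frac{(1-\gamma)(1+\beta\gamma)}{\beta\gamma^2}.
\]
Only the second vanishes as $\gamma\to1$ for fixed $\alpha$. One factor $1/\beta$ was indeed an artifact. By Theorem~\ref{thm:lower}, the other one is necessary, and so is $1/\gamma^2$.

Their exact recovery theorem assumes constant $p$ and $k$, $q$ of order $1/n$, a seed with no outside neighbor, and degrees of order at least $1/(\gamma p)$ at all outside neighbors of $K$. Theorem~\ref{thm:exact} needs none of these assumptions. It uses a vote in place of a single support, and Theorem~\ref{thm:lower} shows that a single support cannot achieve this.

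The later analyses of this model keep the density assumption unless side information is available. Without attributes, Theorem~3.5 of \citet{YF} has essentially the hypothesis and conclusion of \citet{HFM}. Their Theorem~3.4 allows sparse clusters but needs highly informative attributes. The main theorem of \citet{BFY} also assumes $p^2k\gtrsim\log k$.

\section{Conclusion}

We have determined the worst-case volume of false positives of $\ell_1$-regularized PageRank for dense and sparse random clusters. We have also shown that a constant number of local solves, followed by a vote, recovers a small cluster exactly down to the connectivity threshold, whatever the rest of the graph looks like. Two regimes remain open. Theorem~\ref{thm:lower} omits the narrow ranges of $p$ in which the diameter changes, as well as degrees below about $\log^3k$. Theorem~\ref{thm:exact} does not cover clusters of size $n^{1-o(1)}$ at constant $\gamma<1$.

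\appendix

\section{Auxiliary lemmas}\label{app:aux}

\subsection{Concentration}

We use two standard inequalities \citep[Chapter 2]{JLR}. Let $Y$ be a sum of independent Bernoulli variables with mean $\nu$, and let $\delta,\kappa\in(0,1)$. Chernoff's bounds give
\begin{equation}\label{eq:chernoff}
\PP\{|Y-\nu|\ge\delta\nu\}\le2e^{-\delta^2\nu/3},\quad
\PP\{Y\le\kappa\nu\}\le e^{-(1-\kappa\log(e/\kappa))\nu},\quad
\PP\{Y\ge4\nu\}\le e^{-2\nu}.
\end{equation}
Next, take a family of edge sets in a graph with independent edges. Let $X$ count the members that are present, and let $\mu=\EE X$. Let $\overline\Delta$ be the sum, over ordered pairs of intersecting members (equal members included), of the probability that both are present. Janson's inequality states that
\begin{equation}\label{eq:janson}
\PP\{X\le(1-t)\mu\}\le\exp\big(-t^2\mu^2/(2\overline\Delta)\big),\qquad0\le t\le1 .
\end{equation}

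\begin{lemma}[\textbf{Path counts}]\label{lem:paths}
Let $\ell\ge2$, $N\ge2\ell^2$ and $pN\ge6$, and put $\mu_0=p^\ell N^{\ell-1}$. Let $X$ be the number of paths of length $\ell$ between two given nodes of the Erd\H{o}s--R\'enyi graph $G(N,p)$. For $0\le t\le1$,
\[
\PP\{X\le(1-t)(1-\ell^2/N)\mu_0\}\le\exp\big(-t^2\min\{\mu_0,pN\}/24\big).
\]
\end{lemma}

\subsection{A lower bound from walks}

Let $B$ be the adjacency matrix of a graph. Let $H$ be a diagonal matrix whose entries are at least the degrees in that graph, and at least some $\tau>0$. The rows of $H^{-1}B$ sum to at most one, so
\begin{equation}\label{eq:neumann}
(H-\beta B)^{-1}=\sum_{t\ge0}\beta^t(H^{-1}B)^tH^{-1}\ge0,
\qquad
(H-\beta B)^{-1}\one\le\frac{\one}{(1-\beta)\tau}.
\end{equation}
For a set $W$ of nodes of positive degree, put $P_W=D_{W,W}^{-1}A_{W,W}$ and $R_W=\sum_{t\ge0}\beta^tP_W^t$.

\begin{lemma}\label{lem:walks}
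Let $s\in W\subseteq U$. On $W$ we have $\xh^U(\rho)\ge(1-\beta)R_W(e_s/d_s-\rho\one)$. In particular, if all nodes of $W$ have degree at most $d_{\max}$ and $G[W]$ has $X$ walks of length $t$ from $i$ to $s$, then
\[
\xh^U_i(\rho)\ge(1-\beta)\beta^tX/d_{\max}^{t+1}-\rho .
\]
\end{lemma}

\subsection{A single color class}

The next lemma is the main step toward exact recovery. The sets $T_c$ are dependent, because they use degrees in the full graph. The lemma covers the outside part of $T_c$ by a set that depends on one color class only, and that is unlikely to contain any given node.

\begin{lemma}[\textbf{False positives are spread out}]\label{lem:spread}
In Definition~\ref{def:vote}, condition on the coloring and on the outside graph. Let $\rho'=(1-\alpha)\rho/2$. For each $c$ there is a set $S_c\subseteq V_c\setminus K$, determined by $G[V_c]$, such that $T_c\setminus K\subseteq S_c$ and
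\[
\PP\{u\in S_c\}\le\psi:=\frac{\beta q}{(1-\beta)^2\rho'\tau^2}\qquad\text{for every }u\notin K .
\]
\end{lemma}

\section{Proofs of theorems}\label{app:theorems}

\subsection{Proof of Theorem~\ref{thm:full}}

Write $a_i=|\Gamma(i)\cap K|$. Let $\mathcal E$ be the event that
\begin{itemize}
\item $|a_i-a|\le\delta a$ and $|d_i-\db|\le\delta\db$ for all $i\in K$, and
\item any two nodes of $K$ are joined by at least $(1-\delta)p^\ell k^{\ell-1}$ paths of length $\ell$ in $G[K]$.
\end{itemize}
Since $k\ge\sigma_\ell$, we have $\delta^2\ge1000\log k/k$, and hence $\ell^2/k\le\log^2k/k\le\delta/2$. Apply \eqref{eq:chernoff}, using $\db\ge a\ge\sigma_\ell/2$, and Lemma~\ref{lem:paths} with $N=k$ and $t=\delta/2$. This gives
\[
\PP\{\mathcal E^c\}\le4ke^{-\delta^2\sigma_\ell/6}+k^2e^{-\delta^2\sigma_\ell/96}\le e^{-\delta^2\sigma_\ell/200}.
\]

Assume $\mathcal E$, and put $P=P_K$, $R=R_K$ and $w=e_s/d_s$. As $p^\ell k^{\ell-1}\ge a^\ell/(k-1)$, each $i\in K\setminus\{s\}$ satisfies
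\[
\beta^\ell(P^\ell w)_i\ge h:=\frac{(1-\delta)\beta^\ell a^\ell}{(k-1)((1+\delta)\db)^{\ell+1}}=\frac{\rho_\ell(\delta)}{(1-\delta)^{\ell-1}} .
\]
In vector form, $\beta^\ell P^\ell w\ge h\one-hd_sw$. Dropping the first $\ell$ terms of the series for $Rw$, we get
\[
Rw\ge R\beta^\ell P^\ell w\ge hR\one-hd_sRw .
\]
Now $hd_s\le1/(k-1)\le\delta$ and $h\ge\rho_\ell(\delta)/(1-\delta)$. Therefore
\[
Rw\ge\frac h{1+hd_s}R\one\ge\frac{\rho_\ell(\delta)}{1-\delta^2}R\one .
\]
For $\rho\le\rho_\ell(\delta)$, every entry of $R(w-\rho\one)$ is thus positive. Lemma~\ref{lem:walks} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:fp}}

Let $\rho\le\rho_\ell(\delta)$, $x=\xh(\rho)$ and $\FP=\FP(\rho)$, so that $\supp(x)=K\cup\FP$. On $\mathcal E$, each $i\in K$ has $d_i-a_i\le(1-\gamma_\delta)d_i$ outside neighbors. Sum the equalities of Lemma~\ref{lem:kkt} over $\FP$:
\begin{align*}
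(1-\beta)\rho\vol(\FP)&=\sum_{j\in\FP}\big(\beta(Ax)_j-d_jx_j\big)\\
&\le\beta\sum_{i\in K}(d_i-a_i)x_i-(1-\beta)\sum_{j\in\FP}d_jx_j
\le\beta(1-\gamma_\delta)\,d^\top x .
\end{align*}
The same lemma gives $d^\top x\le1-\rho\vol(K)-\rho\vol(\FP)$. Substituting this, and using $(1-\beta)+\beta(1-\gamma_\delta)=1-\beta\gamma_\delta$, proves \eqref{eq:fp1}. At $\rho=\rho_\ell(\delta)$, the bound $\vol(K)\ge(1-\delta)k\db$ turns \eqref{eq:fp1} into \eqref{eq:fp2}. Larger values of $\rho$ have smaller supports by Lemma~\ref{lem:comp}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\theta=\beta\gamma$ and $\rho_+=(1+\eps)\theta^\ell/(k\db)$. The hypotheses give $pk\to\infty$ and $\ell=o(\log k)$, so $\theta^{-\ell}=k^{o(1)}$. Choose $\delta=o(1/\ell)$ for which Theorem~\ref{thm:full} applies. Let $L_t$ be the set of nodes at distance $t$ from $s$ in $G[K]$, and let $F=K\setminus\bigcup_{t<\ell}L_t$.

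\paragraph{Typical events.} The following hold with probability $1-o(1)$, and we assume them.
\begin{itemize}
\item The event $\mathcal E$ occurs. Then each node of $K$ has $(1-\gamma+o(1))\db$ outside neighbors. Also $|K\setminus F|\le\sum_{t<\ell}((1+\delta)a)^t=o(k)$, so $\vol(F)\sim\vol(K)\sim k\db$.
\item No outside node has two neighbors in $K$. This fails with probability at most $(n-k)k^2q^2\le k^2\db^2/(n-k)=O(1/k)$.
\item For part (b) only, $|L_t|\sim a^t$ for all $t<\ell$. Indeed, given the earlier levels, $|L_t|$ is binomial with $k-o(k)$ trials and success probability $1-(1-p)^{|L_{t-1}|}\sim p|L_{t-1}|$. Here we use $a^t=o(k)$. The claim follows by induction from \eqref{eq:chernoff}.
\end{itemize}

\paragraph{The outside graphs.} For $0\le t<\ell$, let $b_t$ be an even integer nearest to
\[
\frac{1-\eps}{\rho_+}\left(\frac\beta\db\right)^{t+1}=\frac{1-\eps}{1+\eps}\,\beta\,\theta^{t-\ell}\frac k{a^t}.
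\]
These numbers tend to infinity and are at most $k^{1+o(1)}$. Call an outside node a \emph{boundary node} if it has a neighbor in $K$, and an \emph{interior node} otherwise. For (a), take any $b_0$-regular graph on $K^c$. For (b), make the interior nodes a clique. Join each boundary node attached to $L_t$, $t<\ell$, to $b_t$ interior nodes, and join each remaining boundary node to $b_0$ interior nodes. In both cases the least degree $b_{\min}$ of a boundary node satisfies $1/b_{\min}=o(\theta^\ell)$.

\paragraph{Full recovery fails at $\rho_+$.} Let $x=\xh(\rho_+)$, and suppose that $K\subseteq\supp(x)$. Put $v=A_{K,K^c}x_{K^c}$. Since $d^\top x\le1$, we have $\|v\|_1\le1/b_{\min}$. By Lemma~\ref{lem:kkt},
\[
x_K=M_{K,K}^{-1}\big((1-\beta)(e_s-\rho_+d_K)+\beta v\big).
\]
The matrix $M_{K,K}^{-1}=R_KD_{K,K}^{-1}$ is symmetric. Writing $\one_F$ for the indicator vector of $F$, we obtain
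\[
\sum_{i\in F}d_ix_i=(1-\beta)(R_K\one_F)_s-(1-\beta)\rho_+\sum_{i\in F}d_i(R_K\one)_i+\beta v^\top R_K\one_F .
\]
Every row sum of $P_K$ is $(1+O(\delta))\gamma$, and $(P_K^t\one_F)_s=0$ for $t<\ell$. Hence $(R_K\one_F)_s\le(1+o(1))\theta^\ell/(1-\theta)$, and $(R_K\one)_i\sim1/(1-\theta)$ uniformly in $i$. It follows that
\[
\sum_{i\in F}d_ix_i\le\frac{(1-\beta)\theta^\ell}{1-\theta}\big(1-(1+\eps)+o(1)\big)<0,
\]
which is impossible. By monotonicity, any $\rho$ that gives full recovery satisfies $\rho<\rho_+$, and then $\FP(\rho)\supseteq\FP(\rho_+)$.

\paragraph{The false positives at $\rho_+$.} Let $t=0$ in case (a), and let $t<\ell$ be arbitrary in case (b). In either case $\rho_+=o(\beta^t/\db^{\,t+1})$. For $i\in L_t$, Lemma~\ref{lem:walks} therefore gives
\[
x_i\ge(1-o(1))(1-\beta)\beta^t/\db^{\,t+1}.
\]
Let $j$ be an outside neighbor of $i$, so that $d_j=b_t+1$. If $x_j=0$, Lemma~\ref{lem:kkt} gives $\beta x_i\le(1-\beta)\rho_+(b_t+1)$, contrary to the choice of $b_t$. So $j\in\FP(\rho_+)$. The outside neighbors of $L_t$ have total volume
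\[
(1+o(1))\,a^t(1-\gamma)\db\,b_t=(1+o(1))\frac{1-\eps}{1+\eps}\,\beta(1-\gamma)\theta^{t-\ell}\vol(K).
\]
Since $(1-\eps)/(1+\eps)>1-2\eps$, the term $t=0$ proves (a). These sets are disjoint for different $t$, and $\beta(1-\gamma)\sum_{t<\ell}\theta^{t-\ell}=\Phi_\ell$. This proves (b).\qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Constants in this proof depend only on $\eps$ and $\alpha$, and $k$ is large. As $\log k\le a<k$, we have $2\le\ell\le1+2\log k/\log\log k$. Hence $C^\ell=k^{o(1)}$ for each constant $C$, uniformly in the other parameters. Let $K_c$ be the set of nodes of $K\setminus\{s\}$ with color $c$. By Lemma~\ref{lem:appr}, $T_c$ contains $\supp(\xh^{U_c}(\rho))\setminus\{s\}$ in both versions of the estimator.

\paragraph{Step 1: degrees and color classes.} By \eqref{eq:chernoff} and $\db\ge(1+\eps)\log k$,
\begin{equation}\label{eq:deg}
\kappa\db\le d_i\le4\db\qquad\text{for all }i\in K,
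\end{equation}
except with probability $ke^{-(1-\eps/8)\db}+ke^{-2\db}\le2k^{-3\eps/4}$. We do not condition on \eqref{eq:deg}; it enters only through the final union bound. Except with probability $e^{-\Omega(k)}$, we also have $|K_c|\ge(1-\eps/16)k/m$ for every $c$. From now on we condition on such a coloring and on the outside graph.

\paragraph{Step 2: each $T_c$ contains most of $K_c$.} Let $B_c$ be the set of nodes of $K_c$ joined to $s$ by at least $(a/2m)^\ell/k$ paths of length $\ell$ in $G[K_c\cup\{s\}]$. Apply Lemma~\ref{lem:paths} with $N=|K_c|+1\ge k/(2m)$ and $t=1/2$. Since $a^\ell\ge k^{1+\eps}$,
\[
\mu_0\ge\frac4k\left(\frac a{2m}\right)^\ell\ge k^{\eps/2},\qquad pN\ge\frac{\log k}{2m}.
\]
So a given node of $K_c$ lies outside $B_c$ with probability at most $k^{-1/(192m)}$. By Markov's inequality, except with probability $O(k^{-1/(192m)})$,
\begin{equation}\label{eq:Bc}
|B_c|\ge(1-\eps/16)|K_c|\ge(1-\eps/8)k/m\qquad\text{for all }c .
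\end{equation}
On \eqref{eq:deg} we have $K_c\cup\{s\}\subseteq U_c$. For $u\in B_c$, Lemma~\ref{lem:walks} and $1-\beta>\alpha$ then give
\[
\xh^{U_c}_u(\rho)\ge\frac{1-\beta}{4k\db}\left(\frac{\beta\gamma}{8m}\right)^\ell-\rho_0>0 .
\]
Thus \eqref{eq:deg} implies $B_c\subseteq T_c$.

\paragraph{Step 3: no false negatives.} In this step only, condition also on the graphs $G[K_c\cup\{s\}]$, and assume \eqref{eq:Bc}. Fix $i\in K\setminus\{s\}$. For the $m-1$ colors $c$ other than that of $i$, the pairs between $i$ and $K_c$ have not been revealed. The counts $Y_c=|\Gamma(i)\cap B_c|$ are therefore independent binomials, with means $\nu_c\ge(1-\eps/8)a/m$. Call $c$ \emph{good} for $i$ if $Y_c>\kappa\nu_c$. By \eqref{eq:chernoff}, $c$ fails to be good with probability at most $\exp(-(1-\eps/4)a/m)$.

If fewer than $r$ colors are good, then at least $m-r\ge(1-\eps/8)m$ colors fail. This has probability at most
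\[
2^m\exp\big(-(1-3\eps/8)a\big)\le2^mk^{-1-\eps/4}.
\]
So, except with probability $2^mk^{-\eps/4}$, every $i\in K\setminus\{s\}$ has $r$ good colors. On \eqref{eq:deg}, a good color votes for $i$, because $d_i\ge\tau$ and
\[
|\Gamma(i)\cap T_c|\ge Y_c>\frac{\kappa a}{2m}=4\eta_0\db\ge\eta d_i .
\]

\paragraph{Step 4: no false positives.} Fix $j\notin K$. Its set of outside neighbors is fixed by the conditioning; call its size $o_j$. With $S_c$ and $\psi$ from Lemma~\ref{lem:spread}, let
\[
Z_c=|\Gamma(j)\cap K_c|+|\Gamma(j)\cap S_c|,\qquad\text{so that}\qquad\EE Z_c\le kq+o_j\psi .
\]
The variable $Z_c$ depends only on the pairs inside $K_c\cup\{s\}$, the pairs between $K_c$ and $K^c$, and the pairs between $s$ and $V_c\setminus K$. These families are disjoint for different colors, so $Z_1,\dots,Z_m$ are independent.

Since $T_c\subseteq K_c\cup S_c$, color $c$ can vote for $j$ only if $Z_c\ge\eta\max\{\tau,o_j\}$. By Markov's inequality, this event has probability at most $\xi=(kq/\tau+\psi)/\eta$. The parameters enter $\xi$ through $1/(\eta\tau)$ and $1/(\eta\rho\tau^2)$. Substituting their values and using \eqref{eq:cond}, we find
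\[
\xi\le Cn^{\eps/4}\,\frac{kq}{\gamma\db}\left(\frac{8m}{\beta\gamma}\right)^\ell
\le2Cn^{\eps/4}\left(\frac{8m}\beta\right)^\ell\frac{q}{p\gamma^\ell}\le n^{-\eps/2}.
\]
By independence, $j$ receives $r$ votes with probability at most $2^m\xi^r\le2^mn^{-2}$. Hence $\widehat K\subseteq K$ except with probability $2^m/n$.

The failure probabilities of the four steps sum to at most $k^{-c_0}$. The running time follows by substituting $\rho_0$ into $O(m+m/(\alpha\rho))$.\qed

\subsection{Proof of Proposition~\ref{prop:imp}}

The posterior probability of a $k$-set $W\ni s$ is proportional to $\big(\frac{p(1-q)}{q(1-p)}\big)^{e(W)}$, where $e(W)$ counts the edges of $G[W]$. It is non-decreasing in $e(W)$. When $p(k-1)\le(1-\eps)\log k$, the number of isolated nodes of $G(k,p)$ tends to infinity in probability \citep{JLR}. So with probability $1-o(1)$, $G[K]$ has an isolated node $i\ne s$. Exchanging $i$ for any of the $n-k$ outside nodes does not decrease $e(K)$, and so $K$ has posterior probability at most $1/(n-k+1)$.

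Given $G$, an estimator is correct with probability equal to the posterior probability of its output. Hence the probability that it is correct and that this posterior is at most $1/(n-k+1)$ is itself at most $1/(n-k+1)=o(1)$.\qed

\section{Proofs of lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:kkt}}

The objective is strictly convex on vectors supported on $U$. The off-diagonal entries of $Q$ are non-positive, so replacing $x$ by $|x|$ does not increase it. Hence $x\ge0$. On non-negative vectors, the objective equals $\frac{1+\alpha}2(\frac12x^\top Mx-g(\rho)^\top x)$, and the first claim is its optimality condition. Summing the equalities over $W=\supp(x)$ gives
\[
(1-\beta)(1-\rho\vol(W))\ge\sum_{i\in W}(Mx)_i\ge(1-\beta)\,d^\top x .\qed
\]

\subsection{Proof of Lemma~\ref{lem:comp}}

Let $x=\xh^U(\rho)$ and $g=g(\rho)$. For any $W\subseteq U$ we have $M_{W,W}^{-1}\ge0$ by \eqref{eq:neumann}, and $M_{W,W}y_W\ge(My)_W$ for every $y\ge0$.

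For (i), take $W=\supp(x)$. Then $M_{W,W}z_W\ge g_W=M_{W,W}x_W$, so $z\ge x$. Monotonicity follows by taking for $z$ the solution at a smaller $\rho$. For (ii), $M_{W,W}x_W\ge g_W\ge M_{W,W}z_W$, so $x\ge z$.\qed

\subsection{Proof of Lemma~\ref{lem:appr}}

An update at $i$ multiplies $\zeta_i$ by $(1-\alpha)/2$ and adds $(1-\alpha)\zeta_i/(2d_i)$ to each neighbor. So $\zeta$ stays non-negative, and its sum drops by $\alpha\zeta_i\ge\alpha\rho d_i$. The sum starts at one and the update costs $O(d_i)$, which gives the running time.

At termination, $\zeta_i<\rho d_i$ on $U$, and $\zeta_i\ge\rho'd_i$ at every node that was ever updated. Since $\zeta=e_s-Mx/(1-\beta)$, this means $Mx\ge g(\rho)$ on $U$ and $Mx\le g(\rho')$ on $\supp(x)$. Apply Lemma~\ref{lem:comp}.\qed

\subsection{Proof of Lemma~\ref{lem:paths}}

Put $\lambda=pN$. The mean of $X$ is $\mu=p^\ell(N-2)\cdots(N-\ell)\ge(1-\ell^2/N)\mu_0\ge\mu_0/2$.

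To bound $\overline\Delta$, fix a path $\pi$ and consider a path $\pi'\ne\pi$ that shares $j\ge1$ edges with it. The shared edges form node-disjoint runs along $\pi'$, each of which is a subpath of $\pi$. No run contains both endpoints. A run that contains an endpoint is determined by its length. Any other run is determined by its length, its position on $\pi'$, its first node on $\pi$ and its direction, so there are at most $2\ell^2$ choices for each length.

If there are $b$ runs of the second kind, the runs determine $j+b$ of the $\ell-1$ inner nodes of $\pi'$. The other inner nodes can be chosen in at most $N^{\ell-1-j-b}$ ways. Given that $\pi$ is present, $\pi'$ is present with probability $p^{\ell-j}$. Each choice of runs thus contributes at most $\mu_0\lambda^{-j}N^{-b}$. We sum over the lengths of the two end runs, which may be zero, and over the other runs, leaving out the term with no shared edge. The total is at most
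\[
\mu_0\Bigg[\Big(\sum_{j\ge0}\lambda^{-j}\Big)^2\sum_{b\ge0}\Big(\frac{2\ell^2}{N(\lambda-1)}\Big)^b-1\Bigg]
\le\mu_0\left[\frac{\lambda^2}{(\lambda-1)(\lambda-2)}-1\right]\le\frac{5\mu_0}\lambda,
\]
where we used $N\ge2\ell^2$ and $\lambda\ge6$. So $\overline\Delta\le\mu(1+5\mu_0/\lambda)$, and $\mu^2/\overline\Delta\ge\min\{\mu_0,\lambda\}/12$. Now apply \eqref{eq:janson}.\qed

\subsection{Proof of Lemma~\ref{lem:walks}}

Apply Lemma~\ref{lem:comp}(ii) to $z_W=M_{W,W}^{-1}g_W(\rho)=(1-\beta)R_W(e_s/d_s-\rho\one)$. For the second claim, use $(P_W^te_s)_i/d_s\ge X/d_{\max}^{t+1}$ and $(1-\beta)R_W\one\le\one$.\qed

\subsection{Proof of Lemma~\ref{lem:spread}}

Write $I=V_c\cap K$, which contains $s$, and $O=V_c\setminus K$. Let $B$ be the adjacency matrix of $G[V_c]$. Let $H$ be diagonal, with $H_{uu}$ the larger of $\tau$ and the degree of $u$ in $G[V_c]$. Define
\[
y=(1-\beta)(H-\beta B)^{-1}e_s\ge0,\qquad S_c=\{u\in O:y_u>(1-\beta)\rho'\}.
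\]
Both are determined by $G[V_c]$.

\paragraph{Inclusion.} For $u\in U_c$ we have $H_{uu}\le d_u$. Let $y'$ equal $y$ on $U_c$ and zero elsewhere. On $U_c$,
\[
My'\ge(H-\beta B)y=(1-\beta)e_s\ge g(\rho').
\]
By Lemma~\ref{lem:comp}(i), $x=\xh^{U_c}(\rho')$ satisfies $x\le y'$. Let $u\in T_c\setminus K$. Then $x_u>0$ by Lemmas~\ref{lem:comp} and~\ref{lem:appr}, and Lemma~\ref{lem:kkt} gives
\[
H_{uu}y_u=\beta(By)_u\ge\beta(Ax)_u=d_ux_u+(1-\beta)\rho'd_u>(1-\beta)\rho'H_{uu}.
\]
Hence $u\in S_c$.

\paragraph{Probability.} The law of $G[V_c]$ is invariant under permutations of $I$. We may therefore average over the position of the seed: for $u\in O$,
\[
\EE y_u=\frac{\EE z_u}{|I|},\qquad\text{where }z=(1-\beta)(H-\beta B)^{-1}\sum_{i\in I}e_i .
\]
By \eqref{eq:neumann}, $0\le z\le\one/\tau$. Let $H^\circ$ be the diagonal matrix on $O$ whose entries are the larger of $\tau$ and the degrees in $G[O]$. Then $H^\circ\le H_{O,O}$, and so
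\[
(H^\circ-\beta B_{O,O})z_O\le(H_{O,O}-\beta B_{O,O})z_O=\beta B_{O,I}z_I\le\frac\beta\tau B_{O,I}\one .
\]
The matrix on the left is deterministic, and \eqref{eq:neumann} applies to it. Multiply by its inverse and take expectations, using $\EE B_{O,I}\one=q|I|\one$. This gives
\[
\EE z_O\le\frac{\beta q|I|}\tau(H^\circ-\beta B_{O,O})^{-1}\one\le\frac{\beta q|I|}{(1-\beta)\tau^2}\one .
\]
Thus $\EE y_u\le\beta q/((1-\beta)\tau^2)$, and Markov's inequality completes the proof.\qed

\end{document}
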